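# How Exact Can an Omnibus Test for the Discrete Pareto Distribution Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein-type goodness-of-fit test for the discrete Pareto (Zeta, Zipf) distribution is calibrated by a parametric bootstrap, so its level is only asymptotically correct. We ask how accurately any omnibus test of this family can be calibrated. Tests may be randomized, and omnibus means consistent against every alternative with finite positive logarithmic mean. A test with constant null rejection probability is blind to an infinite-dimensional class of alternatives, which we identify. In particular, no omnibus test is unbiased. Our main result is a sharp threshold: for $\varepsilon_n<1/e$, an omnibus test whose null rejection probability stays within $\varepsilon_n$ of the nominal level exists if and only if $\log\log(1/\varepsilon_n)=o(n)$. The Stein statistic attains this whole range when its critical values are obtained by quantile regression. It attains the accuracy $\exp(-n^A)$, for any fixed $A>0$, without loss of local power. For each alternative in the exceptional class we give upper and lower bounds, in terms of Kullback–Leibler divergence, on the accuracy at which it becomes undetectable. The impossibility result uses the $p$-adic Roth theorem.

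## 1 Introduction

Word counts, network degrees and many other positive counts have frequencies that decay roughly like a power (Clauset et al., 2009). The basic model for such data is the discrete Pareto (DPareto) law $P_\nu$, with probability mass function (pmf)

$$p_\nu(k)=\frac{k^{-\nu}}{\zeta(\nu)},\qquad k\in\mathbb N,\ \nu>1 .$$

Put $\mathcal P=\{P_\nu:\nu>1\}$. Given independent observations $X_1,\dots,X_n$ with common law $Q$, the goodness-of-fit (gof) problem is to test $H_0:Q\in\mathcal P$ at a fixed level $\alpha\in(0,1)$.

Write $N_n=X_1\cdots X_n$ and $S_n=\log N_n$. The function $\mu(\nu)=\mathbb E_\nu\log X$ is a smooth bijection from $(1,\infty)$ to $(0,\infty)$ with negative derivative, and the maximum likelihood estimator is $\widehat\nu_n=\mu^{-1}(S_n/n)$. It converges almost surely to a point of $(1,\infty)$ precisely when $Q$ belongs to

$$\mathcal Q=\{Q:\ 0<\mathbb E_Q\log X<\infty\}.$$

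Tests designed for $H_0$ are due to Meintanis (2009), Ebner and Hlubinka (2025) and Bhati, Ebner and Khandelwal (2026). The last of these uses

$$g_\nu(x,s)=s^{x-1}-1+\Big(\frac{x}{x+1}\Big)^{\nu}(1-s^x),\qquad \bar g_\nu=\frac1n\sum_{j=1}^n g_\nu(X_j,\cdot),\qquad \mathfrak K_n=n\|\bar g_{\widehat\nu_n}\|^2,$$

with the norm of $L^2(0,1)$. We set $\bar g_{\widehat\nu_n}=0$ if $N_n=1$. With bootstrap critical values, this test has asymptotic level $\alpha$ and is consistent against all of $\mathcal Q\setminus\mathcal P$.

A *test* is a function $\phi:\mathbb N^n\to[0,1]$ giving the probability of rejection. Its *size error* is

$$\operatorname{err}(\phi)=\sup_{\nu>1}|\mathbb E_\nu\phi-\alpha| ,$$

and it is *similar* if $\operatorname{err}(\phi)=0$. The error is two-sided, so conservative tests are not counted as exact. A sequence $(\phi_n)$ is *omnibus* if $\mathbb E_Q\phi_n\to1$ for every $Q\in\mathcal Q\setminus\mathcal P$. Our question is how small the size error of an omnibus sequence can be.

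In an exponential family, the usual way to remove the error is to condition on the sufficient statistic (Lehmann and Romano, 2005, Chapter 4). Lockhart (2012) gives conditions under which conditional and bootstrap gof tests agree asymptotically, and Barber and Janson (2022) condition on approximately sufficient statistics. For the DPareto family, Moore, Yan and Altmann (2022) sample from the exact conditional law by redistributing the prime factors of the data. Lauritzen (1975) showed that the semigroup generated by a discrete sufficient statistic determines a general exponential model. The class $\mathcal M$ below is an instance of his construction. To our knowledge, the trade-off between size error and omnibus consistency has not been determined for this family.

We show that the error cannot be zero, and that it can be $\exp(-e^{o(n)})$ but no smaller. The obstruction is arithmetic. The single number $\widehat\nu_n$ encodes the total exponent of every prime in the sample, and a very accurately calibrated test is forced to condition on all these exponents.

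Section 2 identifies the alternatives that similar tests miss. Section 3 recalibrates $\mathfrak K_n$ and bounds the size error for every $n$. Section 4 contains the threshold and the results on power. Section 5 gives an example, and Section 6 lists open problems. Proofs are in Appendix A.

## 2 A characterization of the alternatives missed by similar tests

Throughout, $\ell$ denotes a prime and $v_\ell(k)$ its exponent in $k$. Let $\mathcal M$ consist of the laws $Q\in\mathcal Q$ whose pmf satisfies

$$q(1)>0,\qquad q(1)\,q(jk)=q(j)\,q(k),\quad j,k\in\mathbb N .$$

Equivalently, the exponents $v_\ell(X)$ are independent and geometric, with ratios $r_\ell=q(\ell)/q(1)\in[0,1)$. The family $\mathcal P$ is the curve $r_\ell=\ell^{-\nu}$, whereas $\mathcal M$ has one parameter for each prime. For example, $\mathcal M$ contains each DPareto law conditioned on being odd.

For $x\in\mathbb N^n$ let $N(x)=x_1\cdots x_n$ and $S(x)=\log N(x)$. We call $\{x:N(x)=N\}$ the *fibre* of $N$ and denote its cardinality by $d_n(N)$. For $Q\in\mathcal M$ we have $\prod_jq(x_j)=q(1)^{n-1}q(N(x))$, so the sample is conditionally uniform on its fibre.

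Let $\mathbb E^*$ denote the average over the observed fibre, and recentre the Stein statistic:

$$\mathfrak K_n^\circ=n\,\|\bar g_{\widehat\nu_n}-\mathbb E^*\bar g_{\widehat\nu_n}\|^2 .$$

Let $\phi_n^\circ$ reject for large values of $\mathfrak K_n^\circ$ within each fibre, with randomization at the critical value so that its average over every fibre is $\alpha$.

**Theorem 1.**

(i) *If a test satisfies $\mathbb E_\nu\phi=\alpha$ for all $\nu$ in a nonempty open interval, then $\mathbb E_Q\phi=\alpha$ for every $Q\in\mathcal M$.*

(ii) *The tests $\phi_n^\circ$ are similar, and $\mathbb E_Q\phi_n^\circ\to1$ for every $Q\in\mathcal Q\setminus\mathcal M$.*

Part (i) is the classical completeness argument, and part (ii) shows that $\mathcal M$ is the only obstruction. A test is *unbiased* if its rejection probability is at most $\alpha$ on $\mathcal P$ and at least $\alpha$ on $\mathcal Q\setminus\mathcal P$. Such a test is similar, because each $P_\nu$ is a total variation limit of alternatives.

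**Corollary 1.** *No sequence of similar tests, and no sequence of unbiased tests, is omnibus.*

## 3 Test construction

Similarity imposes one constraint for each fibre. We replace these by a smaller number of moment constraints. Fix an integer $L\ge2$ and divide the sample space into the finite cells

$$C_i=\{x\in\mathbb N^n:\ i\le S(x)<i+1\},\qquad i=0,1,\dots$$

Put $W=\exp(\mathfrak K_n/8)$ and $\rho(u)=(1-\alpha)u^++\alpha u^-$. Let $R_i$ be a polynomial of degree less than $L$ that minimizes

$$\sum_{x\in C_i}\rho\big(W(x)-R(S(x))\big).$$

The objective is nonnegative, convex and piecewise linear in the coefficients, so a minimizer exists. Zero is a subgradient there. This means that there are numbers $\phi_{n,L}(x)\in[0,1]$, $x\in C_i$, such that

$$\phi_{n,L}(x)=\begin{cases}1,&W(x)>R_i(S(x)),\\0,&W(x)<R_i(S(x)),\end{cases}\tag{1}$$

$$\sum_{x\in C_i}\big(\phi_{n,L}(x)-\alpha\big)S(x)^j=0,\qquad 0\le j<L .\tag{2}$$

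Any such choice defines our test. Like the bootstrap test, it rejects when $\mathfrak K_n$ exceeds a function of $\widehat\nu_n$.

The polynomial $R_i$ is a regression quantile (Koenker and Bassett, 1978), and the values of $\phi_{n,L}$ are its regression rank scores (Gutenbrunner and Jurečková, 1992). Related devices are used for approximately similar tests by Moreira and Moreira (2013) and for conformal prediction by Gibbs, Cherian and Candès (2025).

**Theorem 2.** *For all $n\ge1$, $L\ge2$ and $\nu>1$,*

$$|\mathbb E_\nu\phi_{n,L}-\alpha|\le e^\nu\frac{(\nu/2)^L}{L!},\qquad\text{and}\qquad \operatorname{err}(\phi_{n,L})\le140\,n^3\,2^{-L}.$$

For instance, $L=20$ gives an error below $10^{-6}$ for all $\nu\le6$ and all sample sizes.

## 4 Limiting properties of the tests

Increasing $L$ improves the calibration but moves the test towards exact conditioning. The main theorem shows how far one can go.

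**Theorem 3.**

(i) *If $\log L_n=o(n)$, then $(\phi_{n,L_n})$ is omnibus.*

(ii) *Let $0<\varepsilon_n<1/e$. An omnibus sequence with $\operatorname{err}(\phi_n)\le\varepsilon_n$ for all $n$ exists if and only if*

$$\log\log(1/\varepsilon_n)=o(n).$$

*In that case one may take $\phi_{n,L_n}$ with $L_n=\lceil\log_2(140n^3/\varepsilon_n)\rceil$.*

Necessity follows from a statement about individual alternatives. For $Q\in\mathcal Q$, let $m=\mathbb E_Q\log X$ and let $H$ be the Shannon entropy of $Q$, which is finite. The Kullback–Leibler divergence of $Q$ from $P_\nu$ is

$$D(Q,\nu)=\log\zeta(\nu)+\nu m-H .$$

Define

$$\gamma_-(Q)=\inf_{\nu>1}\frac{D(Q,\nu)}{\nu},\qquad \gamma_+(Q)=\inf_{\nu>1}\frac{D(Q,\nu)}{\nu-1}.$$

Both ratios tend to infinity as $\nu\downarrow1$ and to $m$ as $\nu\to\infty$. Hence $0<\gamma_-(Q)\le\gamma_+(Q)\le m$ whenever $Q\notin\mathcal P$.

**Theorem 4.** *Let $Q\in\mathcal M\setminus\mathcal P$ and $\gamma>0$.*

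(i) *If $\gamma>\gamma_+(Q)$ and $\operatorname{err}(\phi_n)\le\exp(-e^{\gamma n})$ along a subsequence, then $\mathbb E_Q\phi_n\to\alpha$ along that subsequence.*

(ii) *If $\gamma<\gamma_-(Q)$, there are tests $\phi_n$, depending on $Q$, with $\operatorname{err}(\phi_n)\le\exp(-e^{\gamma n})$ and $\mathbb E_Q\phi_n\to1$.*

Thus the accuracy $\exp(-e^{\gamma n})$ hides a neighbourhood of every null law, namely all $Q\in\mathcal M$ with $D(Q,\nu)<\gamma(\nu-1)$.

**Remark 1.** The threshold is not caused by extreme values of $\nu$. Suppose that the supremum defining the size error is restricted to a nondegenerate compact interval in $(1,\infty)$. Then Theorem 4(i) holds for $\gamma>2\gamma_+(Q)$, and Theorem 3(ii) is unchanged.

We turn to local power. Fix $\nu$, and write $\mu=\mu(\nu)$, $\sigma^2=\operatorname{Var}_\nu\log X$ and

$$\psi(x)=g_\nu(x,\cdot)-\sigma^{-2}(\log x-\mu)\,\mathbb E_\nu[\partial_\nu g_\nu(X,\cdot)] .$$

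Bhati et al. (2026, Theorem 3 and its proof) show that under $P_\nu$

$$\sqrt n\,\bar g_{\widehat\nu_n}=n^{-1/2}\sum_{j=1}^n\psi(X_j)+o_{\mathbb P}(1)\quad\text{in }L^2(0,1).\tag{3}$$

Hence $\mathfrak K_n$ converges in law to $\|Z\|^2$ for a centred Gaussian element $Z$. Since $g_\nu$ is bounded and nonzero while $\log x$ is unbounded, $\psi\ne0$, so the limit law is continuous. Let $c_\nu$ be its $(1-\alpha)$-quantile. This is also the limit of the bootstrap critical values.

**Theorem 5.** *Fix $\nu>1$.*

(i) *If $\log L_n=o((\log n)^{3/2})$, then*

$$\mathbb E_\nu\big|\phi_{n,L_n}-\mathbb I(\mathfrak K_n>c_\nu)\big|\to0 .$$

*Consequently, $\phi_{n,L_n}$ has the same asymptotic power as the bootstrap test against alternatives contiguous to $P_\nu^n$.*

(ii) *Let $\theta>\max(1/2,1/\nu)$ and $\operatorname{err}(\phi_n)\le\exp(-\exp(n^\theta))$. Then $\mathbb E_{Q_n}\phi_n\to\alpha$ whenever $Q_n\in\mathcal M$ and $Q_n^n$ is contiguous to $P_\nu^n$.*

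By Theorem 2 and part (i), the size error $\exp(-n^A)$ is attainable for every fixed $A>0$ at no cost in local power.

**Remark 2.** Part (ii) describes a real loss. Take $q_n(k)\propto p_\nu(k)\exp(c\,v_2(k)/\sqrt n)$, a contiguous sequence in $\mathcal M$. Let $\tilde v$ be the residual of $v_2(X)$ after regression on $1$ and $\log X$. By Le Cam's third lemma and (6) below, the limit $Z$ is shifted by $c\,\mathbb E_\nu[\tilde v\,g_\nu(X,\cdot)]$, which is nonzero for $c\neq0$ by (5). So the limiting power of the bootstrap test tends to one as $|c|\to\infty$.

## 5 A data illustration

The "effectively expelled" data analysed by Bhati et al. (2026) consist of $n=2036$ counts, of which 1999 equal one and 37 are larger. Suppose that all 37 larger counts had been equal to three. This would be overwhelming evidence against $H_0$. Under any $P_\nu$, given that 37 counts exceed one, the probability that they all equal three is less than $0.4^{37}<10^{-14}$.

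However, the rearrangements of this sample make up the proportion

$$\binom{2036}{37}\Big/\binom{2072}{37}=\prod_{j=0}^{36}\frac{2036-j}{2036+j}\approx0.52$$

of the fibre of $3^{37}$. The proof of Theorem 1 shows that a similar test has average $\alpha$ on each fibre. Therefore every similar 5% test that ignores the order of the observations rejects this sample with probability less than $0.1$, whatever statistic it uses.

## 6 Conclusion and Open Problems

For the DPareto family, exact calibration and omnibus consistency are incompatible. The attainable size errors are exactly those in Theorem 3, and a recalibration of $\mathfrak K_n$ attains all of them.

Two finer thresholds are only bracketed here. Theorem 4 does not cover $\gamma_-(Q)\le\gamma\le\gamma_+(Q)$. Closing this gap appears to need better information on how close two integers with only small prime factors can be. Theorem 5 does not locate the accuracy at which local power is first lost.

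Our proof of Theorem 4(i) gives no explicit sample size, because Ridout's theorem is ineffective. We have not studied finite-sample power or the efficient computation of $R_i$, whose definition involves a very large linear program.

## Appendix A. Proofs

The definition of $g_\nu$ gives

$$|g_\nu|\le1,\qquad|\partial_\nu g_\nu|\le1,\qquad\mathbb E_\nu g_\nu(X,\cdot)=0.\tag{4}$$

For an absolutely summable sequence $b$ and $k\ge1$, the coefficient of $s^k$ in $\sum_xb(x)g_\nu(x,s)$ is $b(k+1)-(k/(k+1))^\nu b(k)$. As in Bhati et al. (2026), it follows that

$$\sum_kb(k)g_\nu(k,\cdot)=0\quad\Longrightarrow\quad b(k)=b(1)k^{-\nu}\ \text{ for all }k.\tag{5}$$

Differentiating the last identity in (4) gives $\mathbb E_\nu\partial_\nu g_\nu=\operatorname{Cov}_\nu(g_\nu,\log X)$, and so

$$\operatorname{Cov}_\nu(\psi(X),\log X)=0.\tag{6}$$

For a test $\phi$, let $a(N)\in[-1,1]$ be the average of $\phi-\alpha$ over the fibre of $N$. Put $F(z)=\sum_Na(N)d_n(N)N^{-z}$ for $\operatorname{Re}z>1$. Then

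$$F(\nu)=\zeta(\nu)^n(\mathbb E_\nu\phi-\alpha),\qquad \mathbb E_Q\phi=\alpha+\mathbb E_Q\,a(N_n)\quad(Q\in\mathcal M).\tag{7}$$

The letter $G$ always denotes a standard normal variable.

### Proof of Theorem 1

(i) By (7), the analytic function $F$ vanishes on an interval, hence identically. The uniqueness theorem for Dirichlet series gives $a=0$. Now use the second identity in (7).

(ii) Similarity holds by construction. Let $Q\in\mathcal Q$, $\nu_0=\mu^{-1}(m)$ and $m_\ell=\mathbb E_Qv_\ell(X)$. Since $\sum_\ell m_\ell\log\ell=m$, there is a law $Q^\times\in\mathcal M$ whose exponents have the means $m_\ell$. Almost surely, for all $\ell$ and $y$,

$$\widehat\nu_n\to\nu_0,\qquad \frac{v_\ell(N_n)}n\to m_\ell,\qquad\frac1n\sum_{\ell>y}v_\ell(N_n)\to\sum_{\ell>y}m_\ell .$$

Let $X^*$ be uniform on the observed fibre. The vectors $(v_\ell(X_j^*))_{j\le n}$ are independent over $\ell$. Each is uniform on the representations of $V=v_\ell(N_n)$ as an ordered sum of $n$ nonnegative integers. Its first two coordinates therefore equal $(j,k)$ with probability

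$$\binom{V-j-k+n-3}{n-3}\Big/\binom{V+n-1}{n-1}\longrightarrow\frac{m_\ell^{\,j+k}}{(1+m_\ell)^{j+k+2}},$$

where the left side is read as zero if $j+k>V$. The probability that a prime larger than $y$ divides $X_1^*X_2^*$ is at most $2n^{-1}\sum_{\ell>y}v_\ell(N_n)$. Hence the law of $(X_1^*,X_2^*)$ converges in total variation to $Q^\times\otimes Q^\times$.

By exchangeability and (4), it follows that

$$\mathbb E^*\bar g_{\widehat\nu_n}\to\mathbb E_{Q^\times}g_{\nu_0},\qquad \mathbb E^*\|\bar g_{\widehat\nu_n}\|^2\to\|\mathbb E_{Q^\times}g_{\nu_0}\|^2 .$$

Thus $\mathbb E^*\mathfrak K_n^\circ=o(n)$. The conditional critical value is at most $\mathbb E^*\mathfrak K_n^\circ/\alpha$, so it is also $o(n)$. On the other hand, almost surely

$$\mathfrak K_n^\circ/n\to\|\mathbb E_Qg_{\nu_0}-\mathbb E_{Q^\times}g_{\nu_0}\|^2 .$$

If this limit is zero, apply (5) to $b=q-q^\times$. Since $\sum_k b(k)=0$, we get $Q=Q^\times\in\mathcal M$. So for $Q\notin\mathcal M$ the test almost surely rejects for all large $n$. ∎

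### Proof of Theorem 2

We have

$$\zeta(\nu)^n(\mathbb E_\nu\phi_{n,L}-\alpha)=\sum_{i\ge0}\sum_{C_i}(\phi_{n,L}-\alpha)e^{-\nu S}.$$

On $C_0$ the function $S$ takes only two values, so this cell contributes zero by (2). On $C_i$ with $i\ge1$, (2) allows us to subtract the Taylor polynomial of $e^{-\nu u}$ of degree $L-1$ at $u=i+1/2$. Thus

$$|\mathbb E_\nu\phi_{n,L}-\alpha|\le\zeta(\nu)^{-n}\frac{(\nu/2)^L}{L!}\sum_{i\ge1}|C_i|e^{-\nu i}.\tag{8}$$

The last sum is at most $e^\nu\zeta(\nu)^n$, which proves the first bound.

Let $\nu_1=\log_2(4n)\ge2$, and use $\nu^L/L!\le e^\nu$. For $\nu\le\nu_1$, the first bound is at most $2^{-L}e^{2\nu_1}$. For $\nu>\nu_1$, the right side of (8) is at most

$$2^{-L}\sum_{i\ge1}|C_i|e^{-\nu_1(i-1)}\le2^{-L}e^{2\nu_1}\zeta(\nu_1)^n .$$

Finally, $e^{2\nu_1}\le64n^3$, $\zeta(\nu_1)\le1+3\cdot2^{-\nu_1}=1+3/(4n)$, and $64e^{3/4}<140$. ∎

### Lemmas for Theorems 3 and 4

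Given $y\ge2$, write $N'$ for the largest divisor of $N$ with no prime factor $\le y$. Note that $(MN)'=M'N'$. Put

$$d_n^*(t)=\max_{B\le t}d_n(B),\qquad h(u)=\min_{\nu>1}\{\log\zeta(\nu)+\nu u\},\quad u>0 .$$

The minimum is attained at $\mu^{-1}(u)$, and $h$ is continuous. Multiplying the first coordinate by $k$ shows that $d_n(kB)\ge d_n(B)$.

**Lemma 1.** (a) *Let $Q\in\mathcal Q$ and $w_n(N)=\mathbb P_Q(N_n=N)$. Then $n^{-1}\log w_n(N_n)\to0$ in $Q$-probability.*

(b) *If $u_n\to u>0$, then $\liminf n^{-1}\log d_n^*(e^{nu_n})\ge h(u)$.*

*Proof.* (a) Given $\eta>0$, dominated convergence provides $y$ with $\mathbb E_Q\log X'<\eta$. With probability tending to one, $N_n\le e^{2mn}$ and $N_n'\le e^{\eta n}$. At most $(3mn+1)^ye^{\eta n}$ integers satisfy these two inequalities. Those among them with $w_n(N)<e^{-2\eta n}$ have total probability $o(1)$.

(b) Let $0<u'<u$, and take $Q=P_\nu$ with $\mu(\nu)=u'$. Then

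$$\log d_n(N_n)=\log w_n(N_n)+n\log\zeta(\nu)+\nu S_n .$$

By (a), $n^{-1}\log d_n(N_n)\to h(u')$ in probability. Also $N_n\le e^{nu_n}$ with probability tending to one. Let $u'\uparrow u$. ∎

**Lemma 2.** *For each $A>0$, $\ \sup_{n,\nu}\mathbb E_\nu\big[W^2\,\mathbb I(\sqrt n|\widehat\nu_n-\nu|\le A)\big]<\infty$.*

*Proof.* Let $Y=\sqrt n\|\bar g_\nu\|$. By (4), $\mathbb E_\nu Y\le1$, and changing one observation changes $Y$ by at most $2/\sqrt n$. McDiarmid's inequality gives $\mathbb P_\nu(Y>1+t)\le e^{-t^2/2}$. On the stated event, (4) gives $W^2\le\exp((Y+A)^2/4)$. ∎

**Lemma 3.** *Let $\beta=\min(\alpha,1-\alpha)$, and let $\|R_i\|_\infty$ be the maximum of $|R_i|$ on $[i,i+1]$. Then*

$$\sum_{C_i}|R_i(S)|\le\frac2\beta\sum_{C_i}W .$$

*Moreover, $R_i$ has Lipschitz constant at most $2L^2\|R_i\|_\infty$ on $[i,i+1]$, and $|R_i|\ge\|R_i\|_\infty/2$ on some interval $[u,u+1/(4L^2))\subset[i,i+1)$.*

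*Proof.* Compare $R_i$ with the zero polynomial and use $\beta|u|\le\rho(u)\le|u|$. This gives $\beta\sum|W-R_i(S)|\le\sum W$, and the first claim follows. The Lipschitz bound is Markov's inequality for the derivative of a polynomial. The last claim follows by applying it near a point where $|R_i|$ is maximal. ∎

The next lemma is a quantitative form of completeness. It says that a test can deviate from level $\alpha$ on a fibre only if extremely close fibres compensate.

**Lemma 4.** *Suppose that $\operatorname{err}(\phi)\le e^{-T}$ with $T\ge n^4$. Then for all $N\in\mathbb N$ and $\nu>1$,*

$$|a(N)|\le3N^32^ne^{-n^2/2}+e^{3+\nu}\,\frac{\mathbb P_\nu\big(0<|S_n-\log N|\le n^4/T\big)}{\mathbb P_\nu(N_n=N)} .\tag{9}$$

*Proof.* We have $|F(z)|\le\zeta(2)^n\le2^n$ for $\operatorname{Re}z\ge2$, and $|F(z)|\le2^ne^{-T}$ for real $z\ge2$. The real axis divides this half-plane into two quadrants. In each, the harmonic measure of the real ray is $1-\frac2\pi|\arg(z-2)|$. The two-constants theorem therefore gives

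$$|F(3+it)|\le2^n\exp\Big(-\frac{2T}\pi\arctan\frac1{|t|}\Big).$$

Since $\frac2\pi\arctan u\ge u/2$ on $[0,1]$, this is at most $2^ne^{-n^2/2}$ for $|t|\le T/n^2$.

Put $\tau=T/n^3$. By absolute convergence,

$$\sum_Ma(M)d_n(M)\Big(\frac NM\Big)^3e^{-\tau^2\log^2(M/N)/2}=\mathbb E\big[N^{3+i\tau G}F(3+i\tau G)\big].$$

As $\mathbb P(|G|>n)\le e^{-n^2/2}$, the right side has modulus at most $2N^32^ne^{-n^2/2}$.

On the left, the term $M=N$ is $a(N)d_n(N)$. The terms with $|\log(M/N)|>n/\tau=n^4/T$ contribute at most $N^32^ne^{-n^2/2}$ in total. Each remaining term has $|\log(M/N)|\le1$, so its modulus is at most

$$e^3d_n(M)\le e^{3+\nu}d_n(N)\,\frac{\mathbb P_\nu(N_n=M)}{\mathbb P_\nu(N_n=N)} .$$

Divide by $d_n(N)\ge1$. ∎

**Lemma 5.** *Given $y$ and $\eta>0$, there is $c>0$ such that*

$$0<|\log(M/N)|\le1\quad\Longrightarrow\quad|\log(M/N)|\ge\frac{c}{M'N'N^\eta}.$$

*Proof.* We use Ridout's (1957) theorem in the form given by Adamczewski (2013, Section 4). For a nonzero real algebraic number $\xi$, only finitely many reduced fractions $j/k$ satisfy

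$$|\xi-j/k|\prod_{\ell\le y}|j|_\ell|k|_\ell<k^{-2-\eta}.$$

Take $\xi=1$ and note that $\prod_{\ell\le y}|j|_\ell=j'/j$. There is thus $c_0>0$ with

$$|1-j/k|\ge c_0\,\frac{j/k}{j'k'k^\eta}$$

for all positive reduced $j/k\ne1$. Apply this to $j/k=M/N$. Then $j'\le M'$, $k'\le N'$, $k\le N$, $j/k\ge1/e$ and $|1-j/k|\le e|\log(j/k)|$. ∎

### Proof of Theorem 4

(i) Choose $\nu>1$ and $0<\theta<\nu-1$ with $D:=D(Q,\nu)<\theta\gamma$. Let $\eta>0$. Since $\mathbb E_\nu X^\theta<\infty$, dominated convergence provides $y$ with

$$\mathbb E_Q\log X'<\eta,\qquad\mathbb E_\nu(X')^\theta\le e^\eta .$$

With $Q$-probability tending to one, the observed product $N$ satisfies

$$N\le e^{2mn},\qquad N'\le e^{\eta n},\qquad\mathbb P_\nu(N_n=N)\ge e^{-n(D+\eta)}.\tag{10}$$

To see the last inequality, recall that both laws are uniform on fibres. Hence $\mathbb P_\nu(N_n=N)=w_n(N)\prod_jp_\nu(X_j)/q(X_j)$, and Lemma 1(a) and the law of large numbers apply.

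Use (9) with $T=e^{\gamma n}$ and any $N$ satisfying (10). The first term tends to zero uniformly. By Lemma 5, for large $n$ the event in the numerator of the second term implies

$$N_n'\ge c\,n^{-4}e^{n(\gamma-\eta-2m\eta)} .$$

Since $\mathbb E_\nu(N_n')^\theta\le e^{\eta n}$, Markov's inequality bounds the ratio in (9) by

$$(n^4/c)^\theta\exp\big\{n\big[D-\theta\gamma+\eta(2+\theta+2m\theta)\big]\big\}.$$

This tends to zero if $\eta$ is small enough. Thus $a(N_n)\to0$ in $Q$-probability, and (7) gives the claim.

(ii) We reject on a $Q$-typical set and cancel its null probability by small changes on much larger fibres.

Since $\gamma<\gamma_-(Q)\le m$, we may set $\nu_0=\mu^{-1}(m-\gamma)$. Then

$$h(m-\gamma)-H=D(Q,\nu_0)-\nu_0\gamma>0 .$$

Choose $\eta>0$ such that $u=m-\gamma-2\eta>0$ and $h(u)>H+2\eta$. The set

$$\mathcal A=\Big\{x:\ \prod_jq(x_j)\ge e^{-n(H+\eta)},\ S(x)\ge n(m-\eta)\Big\}$$

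satisfies $Q^n(\mathcal A)\to1$ and $|\mathcal A|\le e^{n(H+\eta)}$. By Lemma 1(b), there are integers $B\le e^{nu}$ with $\kappa:=|\mathcal A|/d_n(B)\to0$.

Let $L=\lceil e^{\gamma n}\rceil+n+2$. For large $n$, every $x\in\mathcal A$ has $t:=N(x)/B\ge5L$. Let $\lambda_k(x)$ be the Lagrange weights for interpolation at $t$ from the $2L$ integers $k=\lfloor t\rfloor-L+1,\dots,\lfloor t\rfloor+L$. Put $\lambda_k(x)=0$ for other $k$.

We claim that $|\lambda_k(x)|\le1$. If $\delta\le1/2$ is the distance from $t$ to the nearest integer, then the numerator of a weight has modulus at most

$$(L-\delta)\prod_{j=1}^{L-1}(j^2-\delta^2)\le L!\,(L-1)! .$$

The denominator has modulus $r!\,(2L-1-r)!$ for some $r$, which is at least $L!\,(L-1)!$. This proves the claim.

All nodes are within $L$ of $t$ and are at least $4t/5\ge4L$. Also $\binom{\nu+2L-1}{2L}\le2^{\nu+2L}$, by the binomial series for $(1-\frac12)^{-\nu}$. The interpolation remainder formula thus gives, for every $\nu>1$,

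$$\Big|t^{-\nu}-\sum_k\lambda_k(x)k^{-\nu}\Big|\le2^{\nu+2L}\Big(\frac{4t}5\Big)^{-\nu-2L}L^{2L}\le\Big(\frac5{2t}\Big)^\nu4^{-L}.\tag{11}$$

Put $b(kB)=\sum_{x\in\mathcal A}\lambda_k(x)$, and $b(M)=0$ if $B\nmid M$. Since $d_n(kB)\ge d_n(B)$, we have $|b|\le\kappa d_n$. For $n$ so large that also $\kappa\le\beta$, define

$$\phi_n(x)=\alpha+(1-\alpha-\kappa)\Big(\mathbb I(x\in\mathcal A)-\frac{b(N(x))}{d_n(N(x))}\Big).$$

For the finitely many other $n$, put $\phi_n=\alpha$. Then $0\le\phi_n\le1$, and $\phi_n\ge1-2\kappa$ on $\mathcal A$ for large $n$. Hence $\mathbb E_Q\phi_n\to1$.

Multiplying (11) by $B^{-\nu}$ and summing over $\mathcal A$ gives

$$|\mathbb E_\nu\phi_n-\alpha|\le4^{-L}\zeta(\nu)^{-n}\sum_{x\in\mathcal A}\Big(\frac5{2N(x)}\Big)^\nu .$$

For $\nu\le2$ this is at most $7\cdot4^{-L}$. The summands decrease in $\nu$, so for $\nu>2$ it is at most $7\cdot2^n4^{-L}$. Both bounds are less than $\exp(-e^{\gamma n})$. ∎

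### Proof of Theorem 3

(i) Write $L=L_n$. We first show that for any integers $i=i_n$ with $i/n\to m\in(0,\infty)$,

$$\limsup_{n\to\infty} n^{-1}\log\|R_i\|_\infty\le0.\tag{12}$$

The exponential function maps the interval in Lemma 3 onto a half-open interval of length at least $e^i/(4L^2)$. This contains a multiple of each positive integer $B\le e^i/(4L^2)$. The fibre of that multiple lies in $C_i$ and has at least $d_n(B)$ points. Lemma 3 therefore gives

$$\|R_i\|_\infty\;d_n^*\big(e^i/(4L^2)\big)\le\frac4\beta\sum_{C_i}W .$$

Let $\nu_n=\mu^{-1}(i/n)$. On $C_i$ we have $|\widehat\nu_n-\nu_n|=O(1/n)$, and each point has $P_{\nu_n}^n$-probability at least $\exp(-nh(i/n)-\nu_n)$. By Lemma 2,

$$\sum_{C_i}W=O\big(e^{nh(i/n)}\big).$$

Since $\log L=o(n)$, Lemma 1(b) gives $d_n^*(e^i/(4L^2))\ge e^{nh(m)-o(n)}$. This proves (12).

Now let $Q\in\mathcal Q\setminus\mathcal P$ and $\nu_0=\mu^{-1}(m)$. Almost surely, $\lfloor S_n\rfloor/n\to m$ and

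$$n^{-1}\log W\to\|\mathbb E_Qg_{\nu_0}\|^2/8 .$$

The limit is positive by (5). By (1) and (12), the test almost surely rejects for all large $n$.

(ii) Sufficiency follows from part (i) and Theorem 2. If the condition fails, there is $\gamma>0$ with $\varepsilon_n\le\exp(-e^{\gamma n})$ along a subsequence. Changing only the ratio $r_2$ of $P_2$ by a small amount gives $Q\in\mathcal M\setminus\mathcal P$ with $\gamma_+(Q)\le D(Q,2)<\gamma$. By Theorem 4(i), the power against $Q$ tends to $\alpha$ along that subsequence. ∎

### Proof of Remark 1

Suppose that the error is at most $e^{-T}$ on the compact interval $I$, with $\sqrt T\ge n^4$. Choose $1<\nu_*<\min(2,\min I)$ and put

$$U(z)=\int_I\log\Big|\frac{z+u-2\nu_*}{z-u}\Big|\,du .$$

On $\operatorname{Re}z\ge\nu_*$ this function is bounded and continuous, harmonic off $I$, and zero on the boundary line. Moreover,

$$U(3+it)=\frac12\int_I\log\Big(1+\frac{4(3-\nu_*)(u-\nu_*)}{(3-u)^2+t^2}\Big)du\ge\frac c{1+t^2}.$$

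Apply the maximum principle on the complement of $I$ to $\log|F|+TU/\sup U$, which is subharmonic there and bounded above. This gives

$$|F(3+it)|\le\zeta(\nu_*)^n\exp\big(-c'T/(1+t^2)\big).$$

For large $n$ and $|t|\le\sqrt T/n^2$, the right side is at most $\zeta(\nu_*)^ne^{-n^2/2}$. The proof of Lemma 4 now yields (9) with $\sqrt T$ in place of $T$ and $\zeta(\nu_*)^n$ in place of $2^n$. The proofs of Theorems 4(i) and 3(ii) then apply with $\gamma/2$ in place of $\gamma$. ∎

### Lemmas for Theorem 5

From now on $\nu$ is fixed, and probabilities refer to $P_\nu$. Let $0<\delta_n\le1$ satisfy $\log(1/\delta_n)=o((\log n)^{3/2})$. The first lemma follows the method of Stone (1965), with an exponential sum estimate to handle very short intervals.

**Lemma 6.** *Let $\varphi$ be the standard normal density. Uniformly in $u\in\mathbb R$ and $\delta\in[\delta_n,1]$,*

$$\mathbb P(u\le S_n<u+\delta)=\frac\delta{\sigma\sqrt n}\Big\{\varphi\Big(\frac{u-n\mu}{\sigma\sqrt n}\Big)+o(1)\Big\}.$$

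*Proof.* Let $\chi(t)=\mathbb EX^{it}$. By Ford (2002, Theorem 2), for integers $2\le K\le|t|$,

$$\Big|\sum_{k=K+2}^{2K+1}k^{it}\Big|\le9.463\,K\exp\Big(-\frac{\log^3K}{133.66\log^2|t|}\Big).$$

Fix $A>0$ and take $K=\lfloor\min(|t|,n^{1/(2\nu-2)})\rfloor$. There is a constant $t_1$ such that, for large $n$, the right side is at most $K/2$ whenever $t_1\le|t|\le A/\delta_n$. Every $k$ in the sum has $p_\nu(k)\ge p_\nu(3K)$. Hence, in this range,

$$|\chi(t)|\le1-\tfrac12Kp_\nu(3K)\le1-cn^{-1/2}.$$

Also $|\chi(t)|<1$ for $t\ne0$, because $\log3/\log2$ is irrational. For any $t_0>0$ and large $n$, it follows that $|\chi(t)|^n\le e^{-c\sqrt n}$ on $t_0\le|t|\le A/\delta_n$.

Let $f$ be continuous and integrable, with Fourier transform $\widehat f$ supported in $[-A,A]$. Then

$$\mathbb Ef\Big(\frac{S_n-u}\delta\Big)=\frac\delta{2\pi}\int\widehat f(\delta t)\,e^{-itu}\chi(t)^n\,dt .$$

Choose $t_0$ such that $|\chi(t)|\le e^{-\sigma^2t^2/4}$ for $|t|\le t_0$. The range $|t|>t_0$ contributes $O(e^{-c\sqrt n})=o(\delta/\sqrt n)$. On the remaining range, rescale $t$ by $\sigma\sqrt n$ and use dominated convergence. Uniformly in $u$ and $\delta$, the result is

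$$\frac{\delta}{\sigma\sqrt n}\Big\{\varphi\Big(\frac{u-n\mu}{\sigma\sqrt n}\Big)\int f+o(1)\Big\}.$$

The Beurling–Selberg construction (Vaaler, 1985) provides such functions $f_-\le\mathbb I_{[0,1)}\le f_+$ with $\int(f_+-f_-)$ arbitrarily small. The lemma follows. ∎

**Lemma 7.** *Let $\phi_n^0=\mathbb I(\mathfrak K_n>c_\nu)$ and $J_n=\lfloor S_n/\delta_n\rfloor$. Then $\mathbb E\big|\mathbb E[\phi_n^0\mid J_n]-\alpha\big|\to0$.*

*Proof.* It suffices to show that $\mathbb E[(\phi_n^0-\alpha)f_n(S_n)]\to0$ for arbitrary functions $f_n:\mathbb R\to[-1,1]$ that are constant on each interval $[j\delta_n,(j+1)\delta_n)$.

Fix $\eta\in(0,1)$, and put $r=\lceil\eta n\rceil$ and $k=n-r$. By (3), the pair $(\mathfrak K_k,\mathfrak K_n)$ converges in law to

$$\big(\|Z\|^2,\ \|\sqrt{1-\eta}\,Z+\sqrt\eta\,\tilde Z\|^2\big),$$

where $\tilde Z$ is an independent copy of $Z$. Therefore

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb E|\phi_n^0-\phi_k^0|=0 .\tag{13}$$

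Apply Lemma 6 to $S_n-S_k$. Sum over the intervals of a shifted grid that lie within $A\sqrt n$ of the mean, bound the rest by Chebyshev's inequality, and let $A\to\infty$. This gives

$$\sup_v\big|\mathbb Ef_n(v+S_n-S_k)-\mathbb Ef_n(v+r\mu+\sigma\sqrt r\,G)\big|\to0 .$$

Put $U_n=(S_k-k\mu)/\sqrt n$ and $\Gamma_n(u)=\mathbb Ef_n(n\mu+\sqrt n\,u+\sigma\sqrt r\,G)$. Conditioning on the first $k$ observations yields

$$\mathbb E[(\phi_k^0-\alpha)f_n(S_n)]=\mathbb E[(\phi_k^0-\alpha)\Gamma_n(U_n)]+o(1).$$

The functions $\Gamma_n$ are bounded by one and have Lipschitz constants at most $1/(\sigma\sqrt\eta)$. So every subsequence has a further subsequence along which they converge locally uniformly. By (3) and (6), $\mathfrak K_k$ and $U_n$ converge jointly to independent limits. Hence the last expectation tends to zero. Now use (13). ∎

### Proof of Theorem 5

(i) Write $L=L_n$, $\phi=\phi_{n,L}$, $\phi^0=\phi_n^0$ and $w=e^{c_\nu/8}$. Take $\delta_n=1/(nL^4)$. The level sets of $J_n$ divide each cell into subcells.

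On each subcell, either only decrease or only increase $\phi^0$, so as to obtain a test $\phi^1$ whose unweighted average there is $\alpha$. The probabilities of the points of a subcell differ by a factor of at most $e^{\nu\delta_n}$, which tends to one. Lemma 7 therefore gives

$$\mathbb E|\phi^1-\phi^0|\to0.\tag{14}$$

Fix $A>0$ and consider a cell $C_i$ with $|i-n\mu|\le A\sqrt n$. All sums below run over this cell, and the constants do not depend on $i$ or on large $n$. The probabilities of the points of $C_i$ differ by a factor of at most $e^\nu$. By Lemma 6, the interval in Lemma 3 thus accounts for at least $c|C_i|/L^2$ of these points. Lemma 3 then gives

$$|C_i|\,\|R_i\|_\infty\le CL^2\sum W .$$

Since $\phi^1-\alpha$ sums to zero on each subcell, the Lipschitz bound in Lemma 3 yields

$$\Big|\sum(\phi^1-\alpha)R_i(S)\Big|\le2L^2\delta_n|C_i|\,\|R_i\|_\infty\le\frac{2C}n\sum W .$$

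By (1), $\sum(\phi^1-\phi)(W-R_i(S))\le0$. By (2), $\sum(\phi-\alpha)R_i(S)=0$ and $\sum(\phi^1-\phi)=0$. Together these give

$$\sum(\phi^1-\phi)(W-w)\le\frac{2C}n\sum W .$$

Moreover, $(\phi^0-\phi)(W-w)=|\phi^0-\phi|\,|W-w|$. Hence

$$\sum|\phi^0-\phi|\,|W-w|\le\sum|\phi^0-\phi^1|\,|W-w|+\frac{2C}n\sum W .$$

Let $\Omega_A$ be the union of the cells considered. Weighting by probabilities and summing over these cells, we obtain

$$\mathbb E\big[|\phi^0-\phi|\,|W-w|\,\mathbb I_{\Omega_A}\big]\le e^\nu\,\mathbb E\Big[\Big(|\phi^0-\phi^1|\,|W-w|+\frac{2C}nW\Big)\mathbb I_{\Omega_A}\Big].$$

On $\Omega_A$ the quantity $\sqrt n|\widehat\nu_n-\nu|$ is bounded for large $n$. So the right side tends to zero by (14), Lemma 2 and the Cauchy–Schwarz inequality. The limit law of $W$ has no atom at $w$, and $\limsup_n\mathbb P(\Omega_A^c)\to0$ as $A\to\infty$. It follows that $\mathbb E|\phi^0-\phi|\to0$. Contiguity transfers this convergence to local alternatives.

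(ii) Define a metric on $\mathbb N$ by

$$\Lambda(M,N)=\sum_\ell|v_\ell(M)-v_\ell(N)|\log\ell .$$

If $M/N=j/k\ne1$ in lowest terms, then

$$|\log(M/N)|\ge1/\max(j,k)\ge e^{-\Lambda(M,N)}.\tag{15}$$

Choose $\vartheta$ with $\max(1/2,1/\nu)<\vartheta<\min(\theta,1)$. Put $\lambda_\ell=n\ell^{-\nu}$. The variable $v_\ell(N_n)$ has mean at most $2\lambda_\ell$ and variance at most $4\lambda_\ell$. For an independent copy $\tilde N_n$ of $N_n$, we therefore have

$$\mathbb E\Lambda(N_n,\tilde N_n)\le4\sum_\ell\min\big(\lambda_\ell,\lambda_\ell^{1/2}\big)\log\ell\le4n^\vartheta\sum_\ell\ell^{-\nu\vartheta}\log\ell=O(n^\vartheta).$$

So there are nonrandom integers $M_n$ with $\mathbb E\Lambda(N_n,M_n)=O(n^\vartheta)$. The set

$$\mathcal T=\{N\le e^{2\mu n}:\ \Lambda(N,M_n)\le n^\theta/4\}$$

then satisfies $\mathbb P(N_n\in\mathcal T)\to1$.

Put $T=\exp(n^\theta)$. By (15), the logarithms of distinct members of $\mathcal T$ differ by at least $T^{-1/2}$, which exceeds $2n^4/T$ for large $n$. Thus the events $\{0<|S_n-\log N|\le n^4/T\}$, $N\in\mathcal T$, are pairwise disjoint and contained in $\{N_n\notin\mathcal T\}$. Multiply (9) by $\mathbb P(N_n=N)$ and sum over $\mathcal T$. This gives

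$$\mathbb E|a(N_n)|\le3e^{6\mu n}2^ne^{-n^2/2}+(1+e^{3+\nu})\,\mathbb P(N_n\notin\mathcal T)\to0 .$$

By contiguity, $a(N_n)\to0$ in probability under $Q_n$ as well. The claim follows from (7). ∎
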